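\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoND}{\mathsf{PoND}}

\title{A Short Proof of the Price of Non-Discrimination\\ in Multi-Agent Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a principal who contracts with $n$ agents, each of whom either works or shirks, on a project with a monotone submodular success probability. The \emph{price of non-discrimination} is the worst-case factor she loses by paying all working agents the same. Ding, Li and Sun placed it between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and Feldman, Gal-Tzur, Ponitka and Schlesinger showed that the former is the right order. We give an elementary proof, two short paragraphs for each direction, that the price is $(1+o(1))\log n/\log\log n$. The upper bound rounds payments up and counts teams, and the lower bound is the inequality $(1-z)(1+z)\le 1$. The same ideas show that if payments may differ by a factor of $n^\delta$, for a fixed $\delta>0$ with $1/\delta$ not an integer, then the price tends to $\lceil 1/\delta\rceil$.
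\end{abstract}

\section{Introduction}

Contract theory asks how to pay for effort that cannot be observed. In its basic model of teamwork \cite{holmstrom,bfn,defk}, a principal sees only whether a joint project succeeds, and she motivates each agent by promising him a share of the reward. The cheapest share that makes an agent work depends on his cost and his marginal contribution. An optimal contract can therefore treat the members of one team very differently.

Many employers are bound by a uniform wage, or by a cap on the ratio of the highest wage to the lowest. Ding, Li and Sun \cite{dls} asked how much utility such rules cost the principal. Their main theorem states that, for $n$ agents and submodular rewards, a uniform wage costs a factor of at least $\Omega(\log n/\log\log n)$ and at most $O(\log n)$ in the worst case. They conjectured that the lower bound is tight, and this was proved in the concurrent work of Feldman et al.\ \cite{fgps}.

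In this paper, we give a simpler proof of the theorem of \cite{dls}. It yields the tight order, and the leading constant, at no extra cost.

\subsection{Contribution}

All our results concern binary actions and monotone submodular rewards. We write $\PoND(\beta)$ for the price of requiring the payments of working agents to lie within a factor $\beta$ of each other, and $\PoND$ for $\PoND(1)$. Logarithms are to base $2$. Table~\ref{tab} compares our bounds with the earlier ones.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Wage ratio & Earlier bounds & This paper\\
\midrule
$\beta=1$ & $\Omega(\frac{\log n}{\log\log n})$, $O(\log n)$ \cite{dls} & $(1+o(1))\frac{\log n}{\log\log n}$\\
 & $\Theta(\frac{\log n}{\log\log n})$ \cite{fgps} & \\
$\beta=n^\delta$, $0<\delta<1$ & $\max\{2,\frac1\delta\}$ to $\lceil\frac1\delta\rceil+1$ \cite{dls} & $\lceil\frac1\delta\rceil$ to $\lfloor\frac1\delta\rfloor+1$\\
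$\beta=n$ & $1.591$ to $2$ \cite{dls} & $1.632$ to $2$\\
\bottomrule
\end{tabular}
\caption{The price of non-discrimination as $n\to\infty$. In the last two rows $\delta$ is fixed and $o(1)$ terms are omitted.}
\label{tab}
\end{table}

\medskip
\noindent\textbf{Main Result 1:} $\PoND=(1+o(1))\frac{\log n}{\log\log n}$.
\medskip

The proof consists of two explicit bounds. For $n=q^L$ agents, with integers $q>L\geq 1$, they read
\[
L-L^2/q\ \le\ \PoND\ \le\ L+q .
\]
For the upper bound, we offer the wages $A,A/q,\dots,A/q^L$, where $A$ is the total payment of the optimal contract. Each agent is placed at the lowest wage that covers his optimal payment, and each wage level is cut into teams that cost at most $A$. There are at most $L+q$ teams, and one of them is good. For the lower bound, we take $L$ equally valuable groups whose sizes grow by a factor of $q$. At a uniform wage, no team earns the principal more than the value of one group.

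The proof uses no sorting, no greedy procedure, no case distinction for expensive agents, and no description of the best equal-pay team. It is complete by the end of Section~\ref{sec:nd}. The later sections give short proofs of the other results of \cite{dls}, and sharpen one of them.

\medskip
\noindent\textbf{Main Result 2:} For fixed $\delta>0$,
\[
\lceil 1/\delta\rceil-o(1)\le \PoND(n^\delta)\le\lfloor 1/\delta\rfloor+1+o(1).
\]
The two sides agree unless $1/\delta$ is an integer. For $\delta=1$, the lower bound improves to $80/49-o(1)$.

\medskip
\noindent\textbf{Main Result 3} (due to \cite{dls})\textbf{:} For $n=2$, $\PoND(\beta)=1+\frac{1}{\sqrt{\beta+1}}$.

\subsection{Related Work}

\paragraph{Multi-agent contracts.} The combinatorial team model is due to Babaioff, Feldman and Nisan \cite{bfn}. We use the formulation of D\"utting, Ezra, Feldman and Kesselheim \cite{defk}, who gave constant-factor approximation algorithms for submodular and XOS rewards.

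\paragraph{Earlier proofs.} The upper bound of \cite{dls} sorts the agents by payment and cuts the list into blocks of doubling size, which gives $O(\log n)$. Their lower bound determines the shape of the best equal-pay team in a dyadic instance, and then estimates how many whole groups that team can contain.

The tight upper bound of \cite{fgps}, as outlined in their Section~1.2, treats an agent with payment above $1/2$ separately and puts all tiny payments in one bucket. It buckets the remaining agents greedily, bounds the number of buckets using the AM--GM inequality, and turns a bucket into an equal-pay contract by a scaling lemma from \cite{lifting}. Part of this work buys generality: their theorem also covers XOS rewards and combinatorial actions, which ours does not. Both papers state their bounds for $\beta=1$ up to constant factors, and we know of no earlier determination of the leading constant.

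\paragraph{Ideas we borrow.} Both \cite{dls} and \cite{fgps} partition the optimal team and apply subadditivity, and so do we. Geometric payment classes, with a last class for tiny payments, appear in \cite[Lemma~6]{dls}, and buckets of bounded total payment appear in \cite{fgps}. Packing each size class separately, with one unfilled bin per class, is a standard device in bin packing; see Lee and Lee \cite{leelee}. Our hard instance is that of \cite[Lemma~3]{dls} with base $2$ replaced by a large base $q$. Working in a large base is what shortens both halves of the proof.

\paragraph{Fairness in contracts.} Feng, Ma and Xiao \cite{fmx} studied the price of non-discrimination when agents have individual outcomes. Castiglioni, Chen and Li \cite{ccl} compare uniform payments with a swap-based notion of fairness. For subadditive rewards, the price of equal pay is $\Theta(\sqrt n)$ \cite{fgps,efms}.

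\section{Preliminaries}

\paragraph{The model.} There is a set $N$ of $n$ agents. Agent $i$ either works, at cost $c_i>0$, or shirks at no cost. If $S$ is the set of working agents, the project succeeds with probability $f(S)$, and success is worth $1$ to the principal. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$. The function $f:2^N\to[0,1]$ is monotone and submodular, the latter meaning that $f(i\mid S)\ge f(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$. Being nonnegative, $f$ is also subadditive: $f(S\cup T)\le f(S)+f(T)$.

A contract pays $\alpha_i\in[0,1]$ to agent $i$ upon success. It \emph{incentivizes} $S$ if $S$ is a pure Nash equilibrium, that is, if
\[
\alpha_i f(i\mid S\setminus\{i\})\ge c_i\ \text{ for } i\in S,
\qquad
\alpha_i f(i\mid S)\le c_i\ \text{ for } i\notin S .
\]
The principal chooses a contract and a set $S$ that it incentivizes. Her utility is $(1-\sum_i\alpha_i)f(S)$, and its maximum is denoted by $\OPT$.

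\paragraph{The price of non-discrimination.} For $\beta\ge1$, her choice is \emph{$\beta$-non-discriminatory} ($\beta$-ND, or ND if $\beta=1$) if $\alpha_i\le\beta\alpha_j$ for all $i,j\in S$. Let $\OPT_{ND}$ be her maximum utility under this constraint; the value of $\beta$ will be clear from the context.

\begin{definition}
$\PoND(\beta)$ is the supremum of $\OPT/\OPT_{ND}$ over all instances with $n$ agents and $\OPT>0$, and $\PoND=\PoND(1)$.
\end{definition}

\paragraph{Affordable teams.} For all upper bounds, fix the working set $S^*$ of an optimal contract. We may assume $S^*\ne\emptyset$, since otherwise nothing is lost. The optimal contract pays each $i\in S^*$ his \emph{share} $a_i=c_i/f(i\mid S^*\setminus\{i\})$ and pays nobody else. Thus
\[
\OPT=(1-A)f(S^*),\qquad\text{where } A=\sum_{i\in S^*}a_i\in(0,1).
\]
By submodularity, any $T\subseteq S^*$ is incentivized by paying each $i\in T$ at least $a_i$ and everyone else zero. Call $T$ \emph{affordable} if such payments can be chosen $\beta$-ND with total at most $A$. In that case $(1-A)f(T)\le\OPT_{ND}$. Summing over teams and using subadditivity gives
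\begin{equation}\label{eq:cover}
\text{if $S^*$ is a union of $m$ affordable teams, then } \OPT\le m\cdot\OPT_{ND}.
\end{equation}

\section{Tight Logarithmic PoND}\label{sec:nd}

In this section $\beta=1$. The following theorem contains Theorem~1 and Conjecture~4 of \cite{dls}.

\begin{theorem}\label{thm:main}
For $n$ agents with a monotone submodular reward function, $\PoND=(1+o(1))\frac{\log n}{\log\log n}$ as $n\to\infty$. The lower bound holds even for additive rewards.
\end{theorem}

We begin with the upper bound. Rounding the shares up by a factor of at most $q$ costs about $q$ teams, and each wage level costs one more.

\begin{lemma}\label{lem:ub}
If $q\ge2$ and $L\ge1$ are integers with $n\le q^L$, then $\PoND\le L+q$.
\end{lemma}

\begin{proof}
The \emph{grade} of $i\in S^*$ is the largest $j\in\{0,\dots,L\}$ with $a_i\le A/q^j$. Split the agents of grade $j$ into \emph{full} teams of $q^j$ agents and at most one smaller team. Every team is affordable: pay each member $A/q^j$.

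Grade $L$ forms at most one team, as $n\le q^L$. The other grades have at most $L$ teams that are not full. A full team of grade $j<L$ has $q^j$ shares, each exceeding $A/q^{j+1}$, so its shares add up to more than $A/q$. All shares together add up to $A$, so there are at most $q-1$ such teams. This makes at most $L+q$ teams, and \eqref{eq:cover} applies.
\end{proof}

For the lower bound, we arrange that whatever a team gains by reaching beyond its most expensive group is cancelled by the wages it must pay.

\begin{lemma}\label{lem:lb}
If $q>L\ge1$ are integers with $n\ge 2q^{L-1}$, then there is an additive instance with $\OPT\ge 1-L/q$ and $\OPT_{ND}\le 1/L$.
\end{lemma}

\begin{proof}
For $j=0,\dots,L-1$, take a group $G_j$ of $q^j$ agents, each with value $f(\{i\})=1/(Lq^j)$ and cost $c_i=f(\{i\})/q^{j+1}$. This uses fewer than $2q^{L-1}$ agents; the remaining ones get value $0$ and cost $1$, and never work. Each group has value $1/L$, and a member of $G_j$ needs the payment $1/q^{j+1}$. So each group can be hired for a total of $1/q$, and hiring all of them gives $\OPT\ge1-L/q$.

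Suppose an ND contract incentivizes $S\neq\emptyset$, and let $G_j$ be the first group that meets $S$. Every member of $S$ is paid at least $1/q^{j+1}$, so the total payment is at least $z:=|S|/q^{j+1}$. The members in $G_j$ are together worth at most $1/L$, and each other member is worth at most $1/(Lq^{j+1})$. Hence $f(S)\le(1+z)/L$. The principal's utility, if positive, is therefore at most
\[
\frac{(1-z)(1+z)}{L}\le\frac1L. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\log n/\log\log n$, with $n$ large. Apply Lemma~\ref{lem:ub} with $q=\lceil\lambda/\log\log n\rceil$ and $L=\lceil\log_q n\rceil$, and Lemma~\ref{lem:lb} with $q=\lceil\log n\rceil$ and $L=\lfloor\log_q n\rfloor$. In both cases $\log q\sim\log\log n$, so $L\sim\lambda$. In the first case $q=o(L)$, so $L+q\sim\lambda$. In the second case $L=o(q)$, so $L(1-L/q)\sim\lambda$.
\end{proof}

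\section{Constant-Factor PoND(\texorpdfstring{$\beta$}{beta})}\label{sec:bnd}

We now allow a wage ratio that is polynomial in $n$.

\begin{theorem}\label{thm:beta}
Fix $\delta>0$, and let rewards be monotone submodular. Then $\PoND(n^\delta)\le\lceil1/\delta\rceil+1$ for all $n\ge2$. Moreover, for some $\gamma=\gamma(\delta)>0$, as $n\to\infty$,
\[
\lceil1/\delta\rceil-O(n^{-\gamma})\ \le\ \PoND(n^\delta)\ \le\ \lfloor1/\delta\rfloor+1+O(n^{-\gamma}).
\]
For $\delta=1$, we also have $\PoND(n)\ge 80/49-o(1)$.
\end{theorem}

This contains Theorem~5 and Remark~1 of \cite{dls}. (Their lower bound of $2$ for $\delta<1$ is meant up to a vanishing term, as in their Lemma~8.) For the upper bounds we grade the agents in base $\beta$. Part (a) below is essentially the partition in \cite[Lemma~6]{dls}, with the thresholds scaled by $A$ so that no error term arises.

\begin{lemma}\label{lem:bub}
Let $\beta>1$, let $L\ge1$ be an integer, and put $\eta=n/\beta^L$.
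\begin{enumerate}
\item[(a)] If $\eta\le1$, then $\PoND(\beta)\le L+1$.
\item[(b)] If $\eta\le1/4$, then $\PoND(\beta)\le L+8\sqrt\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define grades as in Lemma~\ref{lem:ub}, with $\beta$ in place of $q$. Within a grade $j<L$ the shares differ by a factor of at most $\beta$, so the whole grade is affordable at its own shares. Grade $L$ is affordable at the wage $A/\beta^L$, since $n\le\beta^L$. Now \eqref{eq:cover} gives (a).

For (b), let $T$ be the union of grades $L-1$ and $L$. The other $L-1$ grades are affordable, so by subadditivity it suffices to prove
\begin{equation}\label{eq:last}
(1-A)f(T)\le(1+8\sqrt\eta)\,\OPT_{ND}.
\end{equation}
The payments $\max\{a_i,A/\beta^L\}$ for $i\in T$ lie in $[A/\beta^L,A/\beta^{L-1}]$ and exceed the shares by at most $\eta/n$ each. Hence
\begin{equation}\label{eq:sub}
\Big(1-\eta-\sum_{i\in R}a_i\Big)f(R)\le\OPT_{ND}\qquad\text{for all }R\subseteq T.
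\end{equation}
If $1-A\ge\sqrt\eta$, then $1-\eta-A\ge(1-\sqrt\eta)(1-A)$. Since $1/(1-\sqrt\eta)\le1+2\sqrt\eta$, taking $R=T$ proves \eqref{eq:last}.

If $1-A<\sqrt\eta$, list $T$ by nonincreasing share. Let $R_0$ consist of position $1$, $R_1$ of positions $2,4,\dots$, and $R_2$ of positions $3,5,\dots$. The set $R_0$ is affordable. For $k=1,2$, each member of $R_k$ directly follows a nonmember whose share is at least as large, so the shares in $R_k$ add up to at most $A/2$. By \eqref{eq:sub}, $f(R_k)\le4\,\OPT_{ND}$, and so $(1-A)f(R_k)\le4\sqrt\eta\,\OPT_{ND}$. Adding the three bounds proves \eqref{eq:last}.
\end{proof}

The lower bound needs no new construction.

\begin{lemma}\label{lem:blb}
Let $\beta\ge1$, and let $q,L\ge1$ be integers with $q>\beta L$ and $n\ge2q^{L-1}$. Then $\PoND(\beta)\ge L(1-\beta L/q)$.
\end{lemma}

\begin{proof}
Multiply all costs in Lemma~\ref{lem:lb} by $\beta$, so that $\OPT\ge1-\beta L/q$. If a $\beta$-ND contract incentivizes a set that meets $G_j$, then some member is paid at least $\beta/q^{j+1}$, so every member is paid at least $1/q^{j+1}$. This is all that the proof of $\OPT_{ND}\le1/L$ used.
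\end{proof}

For $\delta=1$, we change the constants in the instance of \cite[Lemma~9]{dls}.

\begin{lemma}\label{lem:one}
$\PoND(n)\ge80/49-o(1)$.
\end{lemma}

\begin{proof}
Let $f$ be additive. Agent $1$ has value $1/2$ and cost $1/6$, and every other agent has value $1/(3n)$ and cost $1/(3n^3)$. Hiring everyone gives $\OPT\ge\frac23\cdot\frac56-o(1)=\frac{80}{144}-o(1)$. A team without agent $1$ is worth at most $\frac13<\frac{49}{144}$. If agent $1$ works with $tn$ others under an $n$-ND contract, he is paid at least $1/3$ and each of them at least $1/(3n)$. The utility is then at most $(\frac23-\frac t3)(\frac12+\frac t3)$, whose maximum is $\frac{49}{144}$, at $t=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
The upper bounds are Lemma~\ref{lem:bub}(a) with $L=\lceil1/\delta\rceil$, and Lemma~\ref{lem:bub}(b) with $L=\lfloor1/\delta\rfloor+1$, for which $\eta=n^{1-\delta L}$ and $\delta L>1$. The lower bound $\lceil1/\delta\rceil$ is trivial for $\delta\ge1$. For $\delta<1$, apply Lemma~\ref{lem:blb} with $L=\lceil1/\delta\rceil$ and $q=\lfloor(n/2)^{1/(L-1)}\rfloor$. Then $\beta/q=O(n^{\delta-1/(L-1)})$, and the exponent is negative. The last claim is Lemma~\ref{lem:one}.
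\end{proof}

\section{Exact PoND(\texorpdfstring{$\beta$}{beta}) for Two Agents}

The two-agent formula also has a short proof. The statement and the extremal instance are from \cite[Theorem~10]{dls}.

\begin{theorem}
For two agents with a monotone submodular reward function and any $\beta\ge1$, $\PoND(\beta)=1+s$, where $s=1/\sqrt{\beta+1}$.
\end{theorem}

\begin{proof}
Nothing is lost unless $S^*=\{1,2\}$ and, say, $a_2<a_1/\beta$. If $a_1\ge1-s$, then $1-A\le(1-a_1)(1-a_2)\le s(1-a_2)$. Each agent can be hired alone at his share, so
\[
\OPT\le(1-a_1)f(\{1\})+s(1-a_2)f(\{2\})\le(1+s)\,\OPT_{ND}.
\]
If $a_1<1-s$, pay the agents $a_1$ and $a_1/\beta$. Since $1+1/\beta=1/(1-s^2)$, the principal keeps the fraction
\[
1-\frac{a_1}{1-s^2}=\frac{1-a_1}{1+s}+\frac{s(1-s-a_1)}{1-s^2}\ge\frac{1-A}{1+s}
\]
of $f(S^*)$. This proves the upper bound.

For the lower bound, take additive values $1/2$ and $s/2$, with costs $(1-s)/2$ and $\epsilon s/2$. Then $\OPT\ge(s-\epsilon)(1+s)/2$. Either agent alone yields at most $s/2$. A $\beta$-ND contract for both pays at least $(1-s)(1+1/\beta)=1/(1+s)$, so it also yields at most $s/2$. Let $\epsilon\to0$.
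\end{proof}

\section{Conclusion}

For binary actions and monotone submodular rewards, one rounding argument and one geometric instance determine the price of non-discrimination up to a factor of $1+o(1)$. The same ideas give the limit of $\PoND(n^\delta)$ whenever $1/\delta$ is not an integer. When $1/\delta$ is an integer $k$, our general bounds leave a gap between $k$ and $k+1$. In particular, the case $\beta=n$ raised in \cite{dls} remains open, with asymptotic bounds $80/49$ and $2$.

\end{document}
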